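# DELTA-CONVEXITY OF THE OPTIMAL SOLUTION IN CONVEX SEMI-INFINITE OPTIMIZATION: A SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal solution of a convex semi-infinite program is a difference of convex (d.c.) functions of the data. Under the extended Nürnberger condition, it is locally d.c. in the cost vector and the continuous right-hand side. Suppose now that the index set is a compact subset of $\mathbb R^d$, and that linear terms with coefficients in the Hölder–Zygmund class $\mathcal C^s$ are also added to the constraints. We give an explicit condition on the index set which is sufficient for the solution to remain d.c., and which is necessary for linear programs. For linear programs indexed by a cube, the solution is locally d.c. if and only if $s>d/2$, although it is locally Lipschitz for every $s$.

**Mathematics Subject Classification.** 90C34, 90C31, 26B25, 41A50.

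**Keywords and phrases.** Semi-infinite programming, d.c. mappings, Nürnberger condition, martingales, majorizing measures.

## 1. INTRODUCTION

This paper studies when the solution of a semi-infinite program can be written as a difference of continuous convex functions of its parameters. Cánovas, Hantoute, López and Parra [4] used d.c. functions as an auxiliary device for estimating the Lipschitz modulus of the solution. We ask whether the solution is itself d.c. This is a property of second order, well beyond Lipschitz continuity.

The model is

$$P(c,a,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)+\langle a_t,x\rangle\le b_t,\quad t\in T. \tag{1.1}$$

Here $T$ is a compact metric space, $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $(t,x)\mapsto g_t(x)$ is continuous. The parameters are $c\in\mathbb R^n$, $a\in C(T,\mathbb R^n)$ and $b\in C(T)$. The canonical perturbations of [4] are those with $a=0$. The problem is *linear* if $f=0$ and $g_t(x)=\langle\bar a_t,x\rangle$.

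Fix a solution $\bar x$ of $P(\bar c,0,\bar b)$, and let $K:=\{t: g_t(\bar x)=\bar b_t\}$. The *Slater constraint qualification* (SCQ) asks for a point $x^0$ with $g_t(x^0)<\bar b_t$ for all $t$. The *extended Nürnberger condition* (ENC) holds if SCQ does and no $D\subset K$ with $|D|<n$ satisfies

$$(\partial f(\bar x)+\bar c)\cap\operatorname{cone}\Big(\bigcup_{t\in D}-\partial g_t(\bar x)\Big)\ne\emptyset .$$

This condition goes back to Nürnberger [14]. It implies strong Lipschitz stability under canonical perturbations, and is equivalent to it for linear problems [2]. Subsequent work has dealt with the stability of the active indices [3], the Lipschitz modulus [4], the calmness modulus [5] and Hölder calmness [12]. Programs with d.c. *data* are treated in [6]. We know of no earlier study of the d.c. character of the solution of (1.1).

Under ENC we prove the following.

- For $a=0$, the solution is locally d.c. So is the distance function $f_b$ on which [4] is based (Theorems 3.2 and 3.3).
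- For linear problems with $a$ ranging over $C(T,\mathbb R^n)$, the solution is locally d.c. if and only if every index occurring in a minimal Karush–Kuhn–Tucker (KKT) relation is isolated in $T$ (Theorem 4.2).
- For linear problems with $T\subset\mathbb R^d$ and $a\in\mathcal C^s$, the solution is locally d.c. if and only if an explicit nested radical, built from the dyadic cubes near those indices, is finite (Theorem 4.1). When $T$ is a cube, this means $s>d/2$.

The last statement is the main result. In the last two, sufficiency holds for all convex problems. Throughout, $b$ ranges over a neighborhood in $C(T)$.

The theory of d.c. mappings is due to Veselý and Zajíček [17]. The idea of testing delta-convexity along dyadic martingales comes from Kalton, Konyagin and Veselý [9], who characterized the d.c. quadratic forms on Banach spaces. Our nested radical is a dyadic form of the majorizing measure functional for processes with square integrable increments [1, 16]. It is also known that $C^{1,1}$ mappings are d.c. on spaces with modulus of convexity of power type 2 [7]. That theorem does not apply here, since the solution is nonsmooth and the parameter spaces are in general not reflexive.

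The paper is organized as follows. Section 2 fixes notation. Section 3 shows that ENC imposes a finite combinatorial structure on the problem, and settles the canonical case. Section 4 treats perturbations of the left-hand side. Section 5 contains an application to Tchebycheff approximation and some comments.

## 2. NOTATION AND BASIC CONCEPTS

We give $\mathbb R^n$ the Euclidean norm $|\cdot|$ and spaces of continuous functions the supremum norm. We write $F_c:=f+\langle c,\cdot\rangle$, and $v(c,a,b)$ for the optimal value of (1.1). A solution $x$ is *strongly unique* if there is $\gamma>0$ with $F_c(y)\ge F_c(x)+\gamma|y-x|$ for all feasible $y$.

**Definition 2.1** ([17]). A mapping $G$ from an open convex subset of a Banach space into $\mathbb R^n$ is *d.c.* if each component is a difference of two continuous convex functions. Equivalently, $G$ is continuous and has a *control function*, that is, a continuous $\Phi$ such that $\Phi+\langle\xi,G\rangle$ is convex whenever $|\xi|\le1$.

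For two points $\pi^\pm$ with midpoint $\pi$, put

$$\Delta G:=\tfrac12\big(G(\pi^+)+G(\pi^-)\big)-G(\pi).$$

For continuous $G$ and $\Phi$, the function $\Phi$ controls $G$ exactly when $|\Delta G|\le\Delta\Phi$ for all such pairs. Finite maxima and minima of d.c. functions are d.c. A d.c. function on $\mathbb R^k$ composed with a d.c. mapping into $\mathbb R^k$ is d.c. ([18], Thm. 4.1).

When (1.1) has a Slater point, a feasible $x$ is optimal if and only if

$$u+c+\sum_{i=1}^k\lambda_i(u_i+a_{t_i})=0 \tag{2.1}$$

for some $k\le n$, active indices $t_i$, multipliers $\lambda_i\ge0$, $u\in\partial f(x)$ and $u_i\in\partial g_{t_i}(x)$. At the nominal data this reads

$$u+\bar c+\sum_{i=1}^k\lambda_iu_i=0. \tag{2.2}$$

Let $\mathcal K$ be the set of tuples $(t_1,\dots,t_n)\in K^n$ for which (2.2) holds with $k=n$, for some subgradients at $\bar x$ and some $\lambda\ge0$. Under ENC it is nonempty. An index is *essential* if it occurs in a tuple of $\mathcal K$. The set of essential indices is denoted by $K_*$.

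**Lemma 2.1.** *Assume ENC. Let $(x^r,c^r,a^r)\to(\bar x,\bar c,0)$ and $t_i^r\to t_i\in K$ for $i\le k\le n$. Take $u^r\in\partial f(x^r)$ and $u_i^r\in\partial g_{t_i^r}(x^r)$. After passing to a subsequence, $u^r\to u\in\partial f(\bar x)$, $u^r_i\to u_i\in\partial g_{t_i}(\bar x)$, and the following hold.*

(i) *If the $r$-th equation (2.1) has a solution $\lambda\ge0$ for infinitely many $r$, then so does (2.2).*

(ii) *If (2.2) has a solution $\lambda\ge0$, then $k=n$, the $t_i$ are distinct, the $u_i$ form a basis, and all $\lambda_i>0$. For large $r$, the $r$-th equation has a unique solution, and these solutions converge to $\lambda$.*

*Proof.* The subgradients converge along a subsequence by [15], Theorem 24.5. We have $\langle u_i,x^0-\bar x\rangle\le g_{t_i}(x^0)-\bar b_{t_i}<0$. Multiplying (2.1) by $x^0-\bar x$ therefore bounds the multipliers, which gives (i). If the first assertion of (ii) failed, Carathéodory's theorem would give a relation (2.2) with fewer than $n$ indices, contrary to ENC. The second assertion follows from the continuity of matrix inversion. □

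## 3. REPRESENTATION OF THE SOLUTION AND OF $f_b$ VIA D.C. FUNCTIONS

The first theorem sharpens the stability of indices established in [3]. The essential indices fall into finitely many classes, and only the classes matter.

**Theorem 3.1.** *Assume ENC. There are a partition of $K_*$ into compact sets $K_1,\dots,K_m$, a family $\mathcal B$ of $n$-element subsets of $\{1,\dots,m\}$, and constants $\alpha,\rho,M>0$ with the following properties. The tuples of $\mathcal K$ are those having one entry in each $K_j$, $j\in B$, for some $B\in\mathcal B$. For every small $\varepsilon>0$, the sets $N_j:=\{t\in T:\operatorname{dist}(t,K_j)\le\varepsilon\}$ are pairwise disjoint, and:*

(i) *Let $\|a\|\le\alpha$, and let $x$ be feasible for $(a,b)$ with $|x-\bar x|\le\rho$. Suppose that, for some $B\in\mathcal B$, each $N_j$ with $j\in B$ contains an index active at $x$. Then, for $|c-\bar c|\le\alpha$ and all $y\in\mathbb R^n$,*

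$$\alpha|y-x|\le F_c(y)-F_c(x)+M\max_{t\in N_1\cup\dots\cup N_m}\big(g_t(y)+\langle a_t,y\rangle-b_t\big)^+. \tag{3.1}$$

*In particular, $x$ is the strongly unique solution of $P(c,a,b)$.*

(ii) *For each $(a,b)$ in some open convex neighborhood $W$ of $(0,\bar b)$, a point $x=x^*(a,b)$ as in (i) exists. The mapping $x^*$ is Lipschitz on $W$.*

*Proof.* We proceed in four steps.

**Step 1.** Fix a tuple in $\mathcal K$. Consider the points of the convex set $\partial f(\bar x)\times\prod_i\partial g_{t_i}(\bar x)$ for which (2.2) has a nonnegative solution. They form a nonempty subset, which is closed and relatively open by Lemma 2.1. Hence every choice of subgradients is admissible, as was shown in [3], Theorem 4.1. Applying Lemma 2.1 again, $\mathcal K$ is closed and open in $K^n$.

**Step 2.** The compact sets $\mathcal K$ and $K^n\setminus\mathcal K$ are disjoint. So there is $\eta>0$ such that moving one entry of a tuple within $K$ by less than $\eta$ does not affect membership in $\mathcal K$. Call $t,t'\in K$ equivalent if

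$$(t,t_2,\dots,t_n)\in\mathcal K\iff(t',t_2,\dots,t_n)\in\mathcal K\quad\text{for all }t_2,\dots,t_n\in K.$$

Distinct classes are at distance at least $\eta$, so they are compact and finite in number. Since $\mathcal K$ is symmetric, membership depends only on the classes of the entries. A tuple of $\mathcal K$ cannot have two equivalent entries, for these could then be made equal. This yields $K_1,\dots,K_m$ and $\mathcal B$.

**Step 3.** We claim that there are $\alpha,\rho,M,\varepsilon>0$ such that (2.1) has a nonnegative solution with sum at most $M$ whenever

$$|x-\bar x|\le\rho,\qquad|c-\bar c|\le2\alpha,\qquad\|a\|\le\alpha,$$

one index is taken from each $N_j$, $j\in B\in\mathcal B$, and the subgradients at $x$ are arbitrary. Otherwise there is a sequence of counterexamples with $\alpha,\rho,\varepsilon\to0$ and $M\to\infty$. A subsequence of the tuples converges to a tuple of $\mathcal K$, and Step 1 and Lemma 2.1(ii) give a contradiction. The claim persists when $\varepsilon$ decreases.

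Let $x$ and $c$ be as in (i), and $y\ne x$. Apply the claim to the active indices and to $c':=c-\alpha(y-x)/|y-x|$. Then

$$F_{c'}(y)-F_{c'}(x)\ge-\sum_i\lambda_i\langle u_i+a_{t_i},y-x\rangle\ge-\sum_i\lambda_i\big(g_{t_i}(y)+\langle a_{t_i},y\rangle-b_{t_i}\big),$$

which implies (3.1).

**Step 4.** Let $\rho'>0$. Choose a Slater point $x^1$ with $|x^1-\bar x|<\rho'$ and $F_{\bar c}(x^1)<F_{\bar c}(\bar x)+\alpha\rho'/2$. It remains a Slater point for $(a,b)$ near $(0,\bar b)$. For such parameters, (3.1) at the nominal data shows that every feasible $y$ with $|y-\bar x|=\rho'$ has $F_{\bar c}(y)>F_{\bar c}(x^1)$. By convexity, $P(\bar c,a,b)$ has solutions, and they all lie within $\rho'$ of $\bar x$.

Along any sequence $(a,b)\to(0,\bar b)$, the solutions thus tend to $\bar x$. By Lemma 2.1, a subsequence of their index tuples in (2.1) converges to a tuple of $\mathcal K$. This proves the existence claim in (ii).

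Finally, add (3.1) for $x=x^*(a,b)$, $y=x'=x^*(a',b')$ to the inequality with the roles exchanged. We get

$$2\alpha|x-x'|\le M\big((|x|+|x'|)\|a-a'\|+2\|b-b'\|\big).\qquad\square$$

The canonical case needs only the strong uniqueness supplied by ENC.

**Theorem 3.2.** *Assume SCQ, and suppose that $P(c,0,b)$ has a strongly unique solution for every $(c,b)$ near $(\bar c,\bar b)$. The growth constant may depend on $(c,b)$. Then there are $\alpha>0$ and an open ball $V$ around $\bar b$ such that, for $b\in V$ and $|c-\bar c|\le\alpha$, the solution $x^*(b)$ does not depend on $c$. It is locally Lipschitz and d.c. on $V$, with control function $v(\bar c,0,\cdot)/\alpha$. If $e_i$ is the $i$-th unit vector,*

$$x^*_i(b)=\frac{v(\bar c+\alpha e_i,0,b)-v(\bar c,0,b)}{\alpha}. \tag{3.2}$$

*Proof.* Choose $\alpha$ and $V$ so that the hypothesis holds for these parameters and $x^0$ is feasible for all $b\in V$. A strongly unique solution remains the unique solution after a small change of $c$. For fixed $b$, the solution is therefore locally constant in $c$, and hence constant on the ball. Consequently

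$$v(\bar c+\alpha\xi,0,b)=v(\bar c,0,b)+\alpha\langle\xi,x^*(b)\rangle\quad\text{for }|\xi|\le1 .$$

The left-hand side is convex in $b$, finite and bounded above on $V$. It is therefore locally Lipschitz, and all assertions follow. □

In particular, under SCQ, strong uniqueness near the nominal parameter implies strong Lipschitz stability. This answers a question in [4], Section 5.2.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, $x^*$ has one-sided directional derivatives on $V$. It is Gâteaux differentiable wherever $v(\bar c,0,\cdot)$ is. On each finite-dimensional affine slice of $V$, it has a second-order expansion almost everywhere.*

*Proof.* The first and last claims follow from (3.2) and Alexandrov's theorem. For the second, the continuous convex functions $v(\bar c,0,\cdot)\pm\alpha x_i^*$ have sum $2v(\bar c,0,\cdot)$. Both are Gâteaux differentiable where their sum is. □

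The analysis in [4] rests on the function

$$f_b(x):=\inf\{\|b-b'\|: x\text{ solves }P(\bar c,0,b')\}.$$

It is represented there as the minimum of a possibly infinite family of d.c. functions. Such a minimum need not be d.c. in general, but this one is. Define the jointly convex and continuous functions

$$G_0(x,b):=\max_{t\in T}(g_t(x)-b_t),\qquad G_j(x,b):=\max_{t\in N_j}(g_t(x)-b_t).$$

**Theorem 3.3.** *Assume ENC. For $(x,b)$ near $(\bar x,\bar b)$,*

$$f_b(x)=\max\Big\{G_0(x,b),\ \min_{B\in\mathcal B}\max_{j\in B}\big(-G_j(x,b)\big)\Big\}. \tag{3.3}$$

*Hence $f_b(x)$ is jointly d.c. near $(\bar x,\bar b)$.*

*Proof.* Denote the right-hand side by $r$. It is continuous, vanishes at $(\bar x,\bar b)$, and is nonnegative because $G_0\ge G_j$. We may thus assume that $|x-\bar x|\le\rho$ and that $(0,b')\in W$ whenever $\|b'-b\|\le r$.

Put $b'_t:=\max\{g_t(x),b_t-r\}$. Then $\|b'-b\|\le r$, and $x$ is feasible for $b'$. If $B$ attains the minimum in (3.3), the maximizers defining $G_j$, $j\in B$, are active for $b'$. Theorem 3.1(i) gives $f_b(x)\le r$.

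Suppose that $x$ solves $P(\bar c,0,b'')$ with $\|b''-b\|<r$. Feasibility gives $G_0(x,b)\le\|b''-b\|$. The active indices of Theorem 3.1(ii) give $-G_j(x,b)\le\|b''-b\|$ for all $j$ in some $B\in\mathcal B$. Thus $r\le\|b''-b\|$, a contradiction. □

## 4. PERTURBATIONS OF THE LEFT-HAND SIDE

For $s>0$, put $k_s:=\lfloor s\rfloor+1$. Let $\mathcal C^s=\mathcal C^s(\mathbb R^d)$ be the space of continuous functions for which

$$\|w\|_s:=\|w\|_\infty+\sup_{u\ne0}|u|^{-s}\|\delta_u^{k_s}w\|_\infty<\infty,\qquad\text{where }\delta_uw:=w(\cdot+u)-w .$$

For noninteger $s$ this is the usual Hölder space. If $T\subset\mathbb R^d$, an element of $(\mathcal C^s)^n$ perturbs (1.1) through its restriction to $T$. After a translation and a dilation, we may assume $T\subset Q_0:=[0,1)^d$.

For nonempty $N\subset Q_0$, let $\mathcal Q_l$ be the family of half-open dyadic cubes of side $2^{-l}$ that meet $N$. Given $L$, define $S^L(Q):=2^{-Ls}$ for $Q\in\mathcal Q_L$ and, going upwards,

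$$S^L(Q):=2^{-ls}+\Big(\sum_{Q'\in\mathcal Q_{l+1},\,Q'\subset Q}S^L(Q')^2\Big)^{1/2}\quad\text{for }Q\in\mathcal Q_l,\ l<L. \tag{4.1}$$

These numbers increase with $L$. We set

$$\Sigma_s(N):=\sup_LS^L(Q_0).$$

By downward induction and the triangle inequality in $\ell^2$, $\Sigma_s$ is monotone and finitely subadditive, and

$$2^{-Ls}|\mathcal Q_L|^{1/2}\le S^L(Q_0)\le\sum_{l\le L}2^{-ls}|\mathcal Q_l|^{1/2}. \tag{4.2}$$

Thus $\Sigma_s(N)$ is finite if the upper box dimension of $N$ is less than $2s$, and infinite if it is greater.

**Theorem 4.1.** *Let $T\subset Q_0$ be compact, let $s>0$, and assume ENC. Consider the condition*

$$\text{every essential index has a neighborhood }N\text{ in }T\text{ with }\Sigma_s(N)<\infty. \tag{4.3}$$

(i) *If (4.3) holds, the solution and the optimal value are d.c. near $(\bar c,0,\bar b)$ in $\mathbb R^n\times(\mathcal C^s)^n\times C(T)$.*

(ii) *If the problem is linear and (4.3) fails, there is a hyperplane $H\subset\mathbb R^n$ through the origin, with $\bar c\notin H$, such that for every $\xi\notin H$ the function*

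$$(w,b)\mapsto\langle\xi,x^*(-w\bar c,b)\rangle$$

*is not d.c. on any neighborhood of $(0,\bar b)$ in $\mathcal C^s\times C(T)$. In particular, neither the solution nor the optimal value is d.c. near the nominal parameter.*

**Corollary 4.1.** *Consider a linear problem satisfying ENC, where $T$ is the closure of a bounded open subset of $\mathbb R^d$. Its solution is d.c. near $(0,\bar b)$ in $(\mathcal C^s)^n\times C(T)$ if and only if $s>d/2$.*

*Proof.* For $s>d/2$, use (4.2) and $|\mathcal Q_l|\le2^{ld}$. For the converse, every neighborhood in $T$ contains a dyadic cube $Q$, say of side $2^{-l_0}$. Then $S^L(Q)=\sum_{l=l_0}^L2^{-ls}2^{(l-l_0)d/2}$, which is unbounded when $s\le d/2$. □

**Theorem 4.2.** *Let $T$ be any compact metric space, and assume ENC. If every essential index is isolated in $T$, the solution and the optimal value are d.c. near $(\bar c,0,\bar b)$ in $\mathbb R^n\times C(T,\mathbb R^n)\times C(T)$. If the problem is linear and some essential index is not isolated, neither of them is d.c. near that point.*

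Both halves of Theorem 4.1 use weights derived from (4.1). Let $S$ be either $S^L$ or, when $\Sigma_s(N)<\infty$, the limit of $S^L$ as $L\to\infty$. Put $\mu(Q_0):=1$, and divide the mass of each cube among its children $Q'$ in proportion to $S(Q')^2$. For a child $Q'$ of $Q\in\mathcal Q_l$, (4.1) becomes

$$\frac{S(Q)}{\mu(Q)^{1/2}}=\frac{2^{-ls}}{\mu(Q)^{1/2}}+\frac{S(Q')}{\mu(Q')^{1/2}} .$$

Let $Q_l(t)\in\mathcal Q_l$ be the cube containing $t\in N$. Telescoping gives, in the two cases respectively,

$$\sum_{l=0}^L\frac{2^{-ls}}{\mu(Q_l(t))^{1/2}}=S^L(Q_0),\qquad\sum_{l=0}^\infty\frac{2^{-ls}}{\mu(Q_l(t))^{1/2}}\le\Sigma_s(N). \tag{4.4}$$

### 4.1. Construction of a control function

**Proposition 4.1.** *Assume ENC. Let $E$ be a Banach space with a bounded linear map into $C(T,\mathbb R^n)$, written $a\mapsto(a_t)$. Suppose that $N$ is a neighborhood of $K_*$ in $T$, and that $q$ is a continuous quadratic form on $E$ with*

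$$\sup_{t\in N}|a_t|^2\le q(a)\quad\text{for all }a\in E.$$

*Then the solution and the optimal value are d.c. near $(\bar c,0,\bar b)$ in $\mathbb R^n\times E\times C(T)$.*

*Proof.* Choose $\varepsilon$ in Theorem 3.1 so that all $N_j\subset N$. Write $v=v(\bar c,\cdot,\cdot)$ and $\lambda:=\alpha/(4\rho)$. We show that a multiple of the continuous function

$$\Phi(a,b):=v(a,b)+\lambda|x^*(a,b)-\bar x|^2+\frac{M^2}{4\lambda}\,q(a)$$

controls $x^*$. Take parameters $(a^\pm,b^\pm)$ that give points of $W$, with midpoint $(a,b)$. Let $x^\pm$ and $x$ be the corresponding solutions, and put

$$y:=\tfrac12(x^++x^-),\qquad\delta:=\tfrac12(x^+-x^-),\qquad h:=\tfrac12(a^+-a^-).$$

Averaging the constraints satisfied by $x^\pm$ gives $g_t(y)+\langle a_t,y\rangle-b_t\le-\langle h_t,\delta\rangle$. By (3.1) and the convexity of $F_{\bar c}$,

$$\alpha|y-x|\le\Delta v+Mq(h)^{1/2}|\delta|\le\Delta v+\lambda|\delta|^2+\frac{M^2}{4\lambda}\,q(h).$$

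Moreover $\Delta q=q(h)$, and

$$\Delta|x^*-\bar x|^2=|\delta|^2+|y-\bar x|^2-|x-\bar x|^2\ge|\delta|^2-2\rho|y-x| .$$

Hence $\Delta\Phi\ge\frac\alpha2|y-x|=\frac\alpha2|\Delta x^*|$. The optimal value $f(x^*)+\langle c,x^*\rangle$ is then d.c. by composition. □

*Proof of Theorem 4.1(i).* By compactness and subadditivity, $K_*$ has a neighborhood $N$ with $\Sigma_s(N)<\infty$.

We use the expansion in sufficiently smooth, compactly supported wavelets ([13], Chap. 6). Every $w\in\mathcal C^s$ is the sum of a uniformly convergent series

$$w=\sum_{l\ge0}2^{-ls}\sum_{\psi\in\Psi_l}\gamma_\psi(w)\,\psi .$$

The $\gamma_\psi$ are linear, with $|\gamma_\psi(w)|\le C\|w\|_s$. Also $|\psi|\le C$, and a dyadic cube of side $2^{-l}$ meets the supports of at most $C$ members of $\Psi_l$.

For $Q\in\mathcal Q_l$, let $q_Q(w)$ be the sum of $\gamma_\psi(w)^2$ over those members. With the limiting weights $\mu$, put

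$$q_0(w):=\sum_{l\ge0}\sum_{Q\in\mathcal Q_l}2^{-ls}\mu(Q)^{1/2}q_Q(w).$$

Truncate the second sum in (4.4) at level $L$ and average it over $\mathcal Q_L$ with weights $\mu$. Letting $L\to\infty$ gives

$$\sum_{l\ge0}\sum_{Q\in\mathcal Q_l}2^{-ls}\mu(Q)^{1/2}\le\Sigma_s(N).$$

So $q_0$ is a continuous quadratic form. For $t\in N$, the Cauchy–Schwarz inequality and (4.4) yield

$$|w(t)|^2\le C'\Big(\sum_l2^{-ls}q_{Q_l(t)}(w)^{1/2}\Big)^2\le C'\,\Sigma_s(N)\,q_0(w).$$

Sum over the $n$ components and apply Proposition 4.1. □

### 4.2. The obstruction in the linear case

Let the problem be linear and satisfy ENC. Fix an essential index $t_*$ and a tuple $(t_*,\tau_2,\dots,\tau_n)\in\mathcal K$, and put

$$H:=\operatorname{span}\{\bar a_{\tau_2},\dots,\bar a_{\tau_n}\}.$$

By Lemma 2.1(ii), $H$ is a hyperplane and $\bar c\notin H$. Let $e\perp H$ satisfy $\langle\bar c,e\rangle=1$, and put $\kappa_t:=-\langle\bar a_t,e\rangle$. Multiplying (2.2) by $e$ shows that $\kappa:=\kappa_{t_*}>0$. Let $E_0$ be $C(T)$ or $\mathcal C^s$.

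The next lemma moves the solution along $e$ and lets the constraints become binding one after another. At each turn the solution has a negative second difference, and a bounded convex function can compensate only for a bounded total.

**Lemma 4.1.** *Suppose that, for some $\xi\notin H$, the function $U(w,b):=\langle\xi,x^*(-w\bar c,b)\rangle$ is d.c. near $(0,\bar b)$ in $E_0\times C(T)$. Then there are a closed neighborhood $N$ of $t_*$, containing no $\tau_i$, and a constant $\Gamma$ with the following property.*

*Let $t_1,\dots,t_\nu\in N$ be distinct, and let $\varepsilon_1,\dots,\varepsilon_\nu$ be independent fair signs. Let $h_k\in E_0$ depend only on $\varepsilon_1,\dots,\varepsilon_{k-1}$, be nonnegative, and vanish at the $\tau_i$. If every $W_k:=\sum_{i\le k}\varepsilon_ih_i$ always has norm at most $1$ in $E_0$, then*

$$\mathbb P\Big(\sum_kh_k(t_k)^2>\Gamma\Big)\le\tfrac14 .$$

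*Proof.* The proof has four steps.

**Step 1. Choice of constants.** We may assume $\langle\xi,e\rangle=1$. We may also assume $\bar x=0$. Indeed, translating $x$ replaces $b_t$ by $b_t-\langle\bar a_t-w(t)\bar c,\bar x\rangle$, which is a continuous linear bijection of the parameters $(w,b)$. Now $\bar b\ge0$, and $\bar b=0$ on $K$.

Write $U=\psi_1-\psi$ with $\psi_1,\psi$ continuous and convex. Then

$$\Delta\psi\ge\max\{0,-\Delta U\}. \tag{4.5}$$

Choose $\theta\in(0,\kappa/4]$ so small that, on the set $\{\|w\|_{E_0}\le\theta,\ \|b-\bar b\|\le\theta\}$, this decomposition is valid, $(-w\bar c,b)\in W$, and the oscillation of $\psi$ is at most $1$.

Let $r>0$ be small, as specified in Step 2, and put $R:=5\kappa r$. Choose $N$ inside the set of Theorem 3.1 that contains $t_*$, and so small that $|\kappa_t-\kappa|\le\kappa/4$ and $\bar b_t\le R$ on $N$. For $\|w\|_{E_0}\le\theta$ we then have

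$$p_j(w):=\kappa_{t_j}+w(t_j)\in[\kappa/2,\,2\kappa].$$

**Step 2. Reduction to a maximum of quotients.** A *state* is a pair $(w,z)\in E_0\times\mathbb R^\nu$ with $\|w\|_{E_0}\le\theta$, all $w(\tau_i)=0$, and all $|z_j|\le3R$. Put

$$y(w,z):=\max_j\frac{z_j}{p_j(w)},\qquad\text{so that }|y|\le6R/\kappa .$$

We claim that, for any finite set of states, there is an affine map $z\mapsto b(z)$ such that on this set

$$\|b(z)-\bar b\|\le\theta\quad\text{and}\quad U(w,b(z))=y(w,z). \tag{4.6}$$

Take continuous $\varphi_j:T\to[0,1]$ with disjoint supports, $\varphi_j(t_j)=1$ and $\varphi_j(\tau_i)=0$. Define

$$\tilde b(z):=\bar b-\sum_j(z_j+\bar b_{t_j})\varphi_j,\qquad\omega_t:=\max\big(\langle\bar a_t-w(t)\bar c,\,y(w,z)e\rangle-\tilde b_t(z)\big)^+,$$

where the maximum is over the given states. The function $\omega$ is continuous and vanishes at every $t_j$ and $\tau_i$. Since $\bar b\ge0$,

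$$\|\tilde b(z)-\bar b\|\le4R,\qquad\|\omega\|\le(\|\bar a\|\,|e|+\theta)\,6R/\kappa+4R .$$

Put $b(z):=\tilde b(z)+\omega$. Fix $r$ so small that these bounds give $\|b(z)-\bar b\|\le\theta$, and that $6R|e|/\kappa\le\rho$. This choice is independent of $N$, the points $t_j$ and the states.

The point $y(w,z)e$ is feasible for $(-w\bar c,b(z))$. All the $\tau_i$ and some $t_j$ are active there. By Theorem 3.1(i) it is the solution, which proves (4.6).

**Step 3. A martingale of states.** Put $A:=4\kappa/\theta$, $\lambda:=\min\{r,r^2/(8A)\}$ and $w_k:=\theta W_k$. Both $W_{k-1}\pm h_k$ lie in the unit ball, so $0\le h_k\le1$. Define a stopped walk by $Y_0:=0$ and

$$Y_k:=Y_{k-1}+\varepsilon_k\eta_k,\qquad\eta_k:=\begin{cases}\lambda h_k(t_k)&\text{if }|Y_{k-1}|<r,\\0&\text{otherwise.}\end{cases}$$

Then $0\le\eta_k\le r$ and $|Y_k|\le2r$. In particular $|p_j(w_k)Y_k|\le4\kappa r<R$.

Start from $w=0$ and $z_j=-R$ for all $j$. Round $k=1,\dots,\nu$ consists of two moves.

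*First move.* Let

$$\zeta:=p_k(w_{k-1})Y_{k-1}+\theta h_k(t_k)\eta_k,\qquad\text{so that }|\zeta|<R.$$

Toss a new independent fair coin. Replace $z_k$, which still equals $-R$, by $\zeta$ ("success") or by $-2R-\zeta\in(-3R,-R)$.

*Second move.* Replace $w_{k-1}$ by $w_k$. To each $z_j$ with $z_j>-R$, add

$$\varepsilon_k\big(p_j(w_{k-1})\eta_k+\theta h_k(t_j)Y_{k-1}\big),$$

a number of modulus less than $R$. Leave the other coordinates unchanged.

In each move, the current pair $(w,z)$ is the midpoint of its two equally likely successors.

Call $p_j(w)Y-z_j$ the *slack* of $j$, with $Y$ updated during the second move. A coordinate with $z_j\le-R$ has positive slack. For every other coordinate, expanding the product $p_j(w_k)Y_k$ shows that the second move increases the slack by exactly

$$\theta h_k(t_j)\eta_k\ge0.$$

After a success, the slack of $k$ therefore passes from $-\theta h_k(t_k)\eta_k$ to $0$. By induction, all slacks are nonnegative at the end of each round. It follows that $-3R\le z_j<R$ throughout, so all the pairs obtained are states. It also follows that $y\le Y_k$ at the end of round $k$.

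After a success, and before the second move,

$$y\ge\frac{\zeta}{p_k(w_{k-1})}\ge Y_{k-1}+\frac{\theta\eta_k^2}{2\kappa\lambda}.$$

The two values of $y$ after that move are at most $Y_{k-1}\pm\eta_k$. For this move we thus have

$$-\Delta y\ge\frac{\theta\eta_k^2}{2\kappa\lambda}. \tag{4.7}$$

**Step 4. Conclusion.** Apply Step 2 to the finitely many states that can occur. The expected total change of $\psi(w,b(z))$ is at most $1$, and equals the sum over all moves of the expectations of $\Delta\psi$. Success in round $k$ has probability $1/2$, independently of $\eta_k$. So (4.5)–(4.7) give

$$\mathbb EY_\nu^2=\mathbb E\sum_k\eta_k^2\le A\lambda .$$

Each of the events $\{|Y_\nu|\ge r\}$ and $\{\sum_k\eta_k^2>8A\lambda\}$ therefore has probability at most $1/8$. Outside them the walk is never stopped, and

$$\sum_kh_k(t_k)^2=\lambda^{-2}\sum_k\eta_k^2\le8A/\lambda=:\Gamma.\qquad\square$$

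*Proof of Theorem 4.1(ii).* Let $t_*$ be an essential index with no neighborhood as in (4.3), and let $H$ be as above. Suppose the assertion fails for some $\xi\notin H$. Take $N$ and $\Gamma$ from Lemma 4.1. We shall show that $\Sigma_s(N)<\infty$, a contradiction.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth and compactly supported, equal to $1$ on $N$ and to $0$ at the $\tau_i$. Let $\beta:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[0,1]^d$ and supported in $(-1,2)^d$. Denote by $\beta_Q$ its rescaled copy on a dyadic cube $Q$.

If all $|X^Q|\le3$, the function $\chi\sum_{Q\in\mathcal Q_l}X^Q\beta_Q$ is bounded by a constant $C$, and its derivatives of order $k_s$ are bounded by $C2^{lk_s}$. Its difference of order $k_s$ with step $u$ is thus at most $C'\min\{1,(2^l|u|)^{k_s}\}$. Since $0<s<k_s$, summing over $l$ gives a constant $C_0$, independent of $L$, such that

$$\Big\|\chi\sum_{l\le L}2^{-ls}\sum_{Q\in\mathcal Q_l}X^Q\beta_Q\Big\|_s\le C_0. \tag{4.8}$$

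Fix $L$, write $S:=S^L(Q_0)$, and let $\mu$ be the weights associated with $S^L$. Choose one point of $N$ in each cube of $\mathcal Q_L$. Call these points $t_1,\dots,t_\nu$, and put $\mu_k:=\mu(Q_L(t_k))$.

To each cube $Q$ of level at most $L$ attach a stopped walk. Put $X^Q_0:=0$, let $I_k^Q$ be the indicator of $\{|X^Q_{k-1}|<2\}$, and set

$$X_k^Q:=X_{k-1}^Q+\varepsilon_kI^Q_k\big(\mu_k/\mu(Q)\big)^{1/2}\quad\text{if }t_k\in Q,$$

with $X^Q_k:=X^Q_{k-1}$ otherwise. Then $|X^Q_k|\le3$. Also $\mathbb E(X_k^Q)^2\le1$, because the $\mu_k$ with $t_k\in Q$ add up to $\mu(Q)$. Chebyshev's inequality gives $\mathbb EI_k^Q\ge3/4$. Now define

$$h_k:=\frac{\chi}{C_0}\sum_{l=0}^L2^{-ls}I_k^{Q_l(t_k)}\Big(\frac{\mu_k}{\mu(Q_l(t_k))}\Big)^{1/2}\beta_{Q_l(t_k)} .$$

By (4.8), applied to the coefficients $X_k^Q$, these functions satisfy the hypotheses of Lemma 4.1.

Let $Z:=\sum_k\mu_k^{1/2}h_k(t_k)$. The first identity in (4.4) and $\sum_k\mu_k=1$ give

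$$0\le Z\le\frac S{C_0},\qquad\mathbb EZ\ge\frac{3S}{4C_0}.$$

Hence $Z\ge S/(2C_0)$ with probability at least $1/2$. By the Cauchy–Schwarz inequality, $\sum_kh_k(t_k)^2\ge Z^2$. Lemma 4.1 now forces $S\le2C_0\sqrt\Gamma$ for every $L$, as required.

The assertion about the optimal value is the case $\xi=\bar c$. □

*Proof of Theorem 4.2.* If all essential indices are isolated, the compact set $K_*$ is finite and open in $T$. Proposition 4.1 applies with $q(a):=\sum_{t\in K_*}|a_t|^2$.

Now let the problem be linear, let $t_*\in K_*$ be nonisolated, and suppose that the solution or the optimal value is d.c. Lemma 4.1 applies with $\xi=\bar c$ and $E_0=C(T)$, and its set $N$ is infinite. Choose $\nu>\Gamma$ distinct points $t_k\in N$. Take continuous $h_k:T\to[0,1]$ with disjoint supports, $h_k(t_k)=1$ and $h_k(\tau_i)=0$. Then $\sum_kh_k(t_k)^2=\nu$, which contradicts the lemma. □

**Example 4.1.** Minimize $x\in\mathbb R$ subject to $(1+w(t))x\ge z(t)$ for $t\in[0,1]$. ENC holds at $w=z=0$, and the solution is

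$$\max_{t\in[0,1]}\frac{z(t)}{1+w(t)} .$$

Each quotient is an analytic function of two real numbers. Their maximum is d.c. near the origin of $\mathcal C^s\times C[0,1]$ exactly when $s>1/2$.

## 5. FINAL COMMENTS AND FURTHER RESEARCH

### 5.1. Tchebycheff approximation

Let $f_1,\dots,f_n$ span a Haar space $\mathcal V$ on a nondegenerate compact interval $I$, and let $\bar h\in C(I)\setminus\mathcal V$. For small $w$, let $p(w,h)\in\mathcal V$ minimize the weighted error

$$\max_{t\in I}\frac{|h(t)-p(t)|}{1+w(t)}.$$

For $w=0$, the Lipschitz behavior of this operator is classical (see [11]), and its one-sided derivatives were studied by Kroó [10].

**Corollary 5.1.** *The coefficient vector of $p(0,h)$ is d.c. near $\bar h$, and is controlled by a multiple of $\operatorname{dist}(h,\mathcal V)$. The coefficient vector of $p(w,h)$ is d.c. near $(0,\bar h)$ in $\mathcal C^s\times C(I)$ if and only if $s>1/2$.*

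*Proof.* The problem is to minimize $x_{n+1}$ subject to

$$(-1)^i\sum_jf_j(t)x_j-(1+w(t))x_{n+1}\le(-1)^ih(t),\qquad t\in I,\ i=1,2.$$

Regard $T$ as two disjoint translates of $I$ in $\mathbb R$. ENC holds at $(0,\bar h)$ by [4], Proposition 5.1, and the weight is a perturbation of the form $-w\bar c$. The positive statements follow from Theorems 3.2 and 4.1(i).

Let $s\le1/2$. Since $\bar x_{n+1}>0$, the active indices on the two copies correspond to disjoint compact sets $A_1,A_2\subset I$. Take smooth compactly supported $\chi_i$, equal to $1$ near $A_i$ and to $0$ near the other set. Given arbitrary $(w,b)$, let $w_i,b_i$ be their translates from the $i$-th copy, and put

$$w':=\chi_1w_1+\chi_2w_2,\qquad h:=\bar h+\sum_i(-1)^i\chi_i(b_i-\bar b_i).$$

This map is continuous and affine. The problems for $(w,b)$ and $(w',h)$ have the same constraints on a fixed neighborhood of $K$, and their other constraints are inactive near the nominal data. So they have the same solution.

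If $p$ were d.c., then $\langle\xi,x^*(-w\bar c,b)\rangle$ would be d.c. for all $\xi\in\mathbb R^n\times\{0\}$. But the hyperplane $H$ is spanned by vectors with last coordinate $-1$, so some such $\xi$ lies outside $H$. This contradicts Theorem 4.1(ii). □

### 5.2. More about the canonical case

Theorem 3.2 cannot be improved to a smaller class of functions. Let $\varphi_1,\varphi_2$ be finite convex functions on $\mathbb R^k$, and consider

$$\operatorname{Inf}\ y_1+y_2+\Lambda\sum_ix_i\quad\text{s.t.}\quad-x_i\le b_i\ \ (i\le k),\qquad\varphi_j(x)-y_j\le0\ \ (j=1,2).$$

For $b$ in a bounded set and $\Lambda$ large, all $k+2$ multipliers are necessarily positive. So ENC holds, and the solution satisfies $y_1-y_2=(\varphi_1-\varphi_2)(-b)$. Every d.c. function therefore occurs locally. A related construction for piecewise affine functions appears in [8].

Theorem 3.3 also bears on the Lipschitz modulus. Formula (3.3) gives a single decomposition $f_b=\phi_1(\cdot,b)-\phi_2(\cdot,b)$ in terms of the data. Under ENC, Theorem 2.2 and formula (2.5) of [4] then show that the modulus equals

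$$\limsup_{\substack{(x,b)\to(\bar x,\bar b)\\ f_b(x)>0}}\operatorname{dist}\big(0,\{u:u+\partial_x\phi_2(x,b)\subset\partial_x\phi_1(x,b)\}\big)^{-1}$$

for every compact metric space $T$. The expression of this type in [4] is an upper bound, proved there to be exact for finite $T$.

### 5.3. Remaining questions

The obstruction in Section 4.2 is proved only for linear problems. We do not know whether (4.3) is necessary for arbitrary convex constraints. The proof also uses continuous perturbations of $b$ with no further smoothness, so the case where $b$ is confined to $\mathcal C^s$ remains open.

For the classical spaces $C^k$, the inclusions $\mathcal C^{k+\varepsilon}\subset C^k\subset\mathcal C^k$ extend Corollary 4.1 to every integer $k\ne d/2$. They leave $k=d/2$ undecided.

## REFERENCES

[1] W. Bednorz, A theorem on majorizing measures. *Ann. Probab.* **34** (2006) 1771–1781.

[2] M.J. Cánovas, D. Klatte, M.A. López and J. Parra, Metric regularity in convex semi-infinite optimization under canonical perturbations. *SIAM J. Optim.* **18** (2007) 717–732.

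[3] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Stability of indices in the KKT conditions and metric regularity in convex semi-infinite optimization. *J. Optim. Theory Appl.* **139** (2008) 485–500.

[4] M.J. Cánovas, A. Hantoute, M.A. López and J. Parra, Lipschitz modulus in convex semi-infinite optimization via d.c. functions. *ESAIM: COCV* **15** (2009) 763–781.

[5] M.J. Cánovas, A.Y. Kruger, M.A. López, J. Parra and M.A. Théra, Calmness modulus of linear semi-infinite programs. *SIAM J. Optim.* **24** (2014) 29–48.

[6] R. Correa, M.A. López and P. Pérez-Aros, Optimality conditions in DC constrained mathematical programming problems. arXiv:2207.14059.

[7] J. Duda, L. Veselý and L. Zajíček, On d.c. functions and mappings. *Atti Sem. Mat. Fis. Univ. Modena* **51** (2003) 111–138.

[8] A.B. Hempel, P.J. Goulart and J. Lygeros, Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* **60** (2015) 1064–1069.

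[9] N. Kalton, S.V. Konyagin and L. Veselý, Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity* **12** (2008) 221–240.

[10] A. Kroó, Differential properties of the operator of best approximation. *Acta Math. Acad. Sci. Hungar.* **30** (1977) 319–331.

[11] A. Kroó and A. Pinkus, Strong uniqueness. *Surv. Approx. Theory* **5** (2010) 1–91.

[12] A.Y. Kruger, M.A. López, X. Yang and J. Zhu, Hölder error bounds and Hölder calmness with applications to convex semi-infinite optimization. *Set-Valued Var. Anal.* **27** (2019) 995–1023.

[13] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, Cambridge (1992).

[14] G. Nürnberger, Unicity in semi-infinite optimization, in *Parametric Optimization and Approximation*, B. Brosowski and F. Deutsch Eds., Birkhäuser, Basel (1984) 231–247.

[15] R.T. Rockafellar, *Convex Analysis*. Princeton University Press, Princeton (1970).

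[16] M. Talagrand, Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* **18** (1990) 1–49.

[17] L. Veselý and L. Zajíček, Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289** (1989) 1–52.

[18] L. Veselý and L. Zajíček, On compositions of d.c. functions and mappings. *J. Convex Anal.* **16** (2009) 423–439.
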